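# ON THE QUADRATIC COST OF DEPENDENCE IN SLOWLY VARYING STOCHASTIC PROGRAMS WITH POLYHEDRAL LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic program on a $d$-dimensional cube. The loss is $[0,1]$-valued, lower semicontinuous, and constant on the cells of $s$ hyperplanes determined by the observation. The observations may be arbitrarily dependent, but the conditional risk function moves by at most a known amount $\gamma_k>0$ at step $k$. Put
$$H=\min\Big\{1,\ \min_{w\le t}\Big(\frac{d^2}{2w}+2\sum_{k=t-w+1}^{t-1}\gamma_k\Big)\Big\}.$$
We show that if $dH/\log(2sd)\to\infty$, then the minimal risk at time $t$ can be estimated with mean error at most $(1+o(1))H/2$, and a decision with mean excess risk at most $(1+o(1))H$ can be found. For a disjunctive loss with $s=6d$ neither constant can be improved. For that loss $d^2/2$ observations are asymptotically useless, however small the $\gamma_k>0$ are. For the loss given by one linear inequality we find the minimax excess risk up to absolute constants, for all $d$, $t$ and $\gamma_k>0$. It also contains a term quadratic in $d$.

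2020 *Mathematics Subject Classification*: Primary 90C15; Secondary 62C20, 68Q32.

*Key words and phrases*: stochastic optimization, slowly varying measures, dependent observations, minimax error, order statistics, patience sorting.

## 1. Motivation

This paper deals with a one-stage stochastic optimization problem whose data are neither stationary nor independent.

Let $\mathcal A=[-1,1]^d$ be the set of decisions, $S\subset\mathbb R^m$ a closed set, and $f:\mathcal A\times S\to[0,1]$ a Borel loss function. We observe random vectors $\xi_1,\dots,\xi_t$ in $S$ with an unknown joint law. Let $\mu_k$ be the *conditional* distribution of $\xi_k$ given $\xi_1,\dots,\xi_{k-1}$, and put
$$R_k(\alpha):=\int_S f(\alpha,x)\,\mu_k(dx),\qquad R_k^*:=\inf_{\alpha\in\mathcal A}R_k(\alpha).\tag{1.1}$$
The task is to estimate the minimal risk $R_t^*$ and to find a decision that nearly attains it. The empirical mean method uses
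$$L_t^*:=\inf_{\alpha\in\mathcal A}\frac1t\sum_{k=1}^tf(\alpha,\xi_k).\tag{1.2}$$
Changes of the distributions are measured by the semimetric of the class $\mathcal F=\{f(\alpha,\cdot):\alpha\in\mathcal A\}$:
$$\rho_{\mathcal F}(\mu_k,\mu_l):=\sup_{\alpha\in\mathcal A}|R_k(\alpha)-R_l(\alpha)|.\tag{1.3}$$

Gordienko, Ruiz de Chávez and Zaitseva [8] proved that $E|L_t^*-R_t^*|\to0$ when the observations are independent, their laws are tight and vary slowly in $\rho_{\mathcal F}$, and $\mathcal F$ is bounded and equicontinuous. They point out that consistency results in this field rest on two kinds of hypotheses, one resembling stationarity and one resembling independence. Our aim is to keep the first, drop the second entirely, and determine the cost of doing so for polyhedral losses.

The independent case is well understood. Suppose that $\rho_{\mathcal F}(\mu_k,\mu_{k+1})\le\gamma_k$, and let
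$$G_w:=\sum_{k=t-w+1}^{t-1}\gamma_k,\qquad 1\le w\le t.\tag{1.4}$$
For a zero-one loss of VC dimension $v$, empirical means over the last $w$ observations have error $O(\sqrt{v/w}+G_w)$. For such bounds and their optimality see [2, 12–14]. The required sample size is thus linear in the dimension.

For dependent data, many results assume mixing (see, e.g., [4, 9]). The closest work without mixing is that of Kuznetsov and Mohri [11]. They bound conditional risks by means of a drift term and the sequential complexities of [15]. These complexities do not vanish even for one linear inequality in one variable. For that loss Dawid and Tewari [6] showed that no method succeeds for all processes. Another approach confines the conditional laws to a family of distributions, such as those with bounded densities (see [3] and the references there). None of these results gives the attainable error when slow variation is the only assumption.

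In Section 2 we bound this error for all piecewise constant, lower semicontinuous polyhedral losses, and show that for one such loss the bound is asymptotically exact. This holds in high dimension, as long as the error is large compared with $d^{-1}\log(2sd)$, where $s$ is the number of hyperplanes per observation. In that range the term $\sqrt{v/w}$ is replaced by $d^2/(4w)$ for the minimal risk, and by $d^2/(2w)$ for the excess risk. Section 3 gives two results valid in every dimension. All our lower bounds require $\gamma_k>0$, but these numbers may be arbitrarily small.

## 2. Minimax errors in $\mathbb L_1$

We work with the following losses.

**Assumption 1.** For each $x\in S$ the function $f(\cdot,x)$ is lower semicontinuous, and it depends on $\alpha$ only through the signs of $s$ affine functions of $\alpha$. The coefficients of these functions are Borel in $x$.

Two losses of this type will be used for lower bounds. In both cases $R_k(\alpha)$ is the probability of violating a random constraint.

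- The *linear loss* is $f(\alpha,x)=\mathbf 1\{\langle a,\alpha\rangle>c\}$, where $x=(a,c)\in\mathbb R^{d+1}$. Here $s=1$.
- For the *disjunctive loss*, $x$ lists $2d$ systems, each consisting of three non-strict linear inequalities. The loss is $0$ if $\alpha$ satisfies at least one system, and $1$ otherwise. Here $s=6d$.

**Definition 1.** Let $\gamma_1,\dots,\gamma_{t-1}$ be positive numbers. The law of $(\xi_1,\dots,\xi_t)$ *varies with speed at most* $\gamma$ if $\rho_{\mathcal F}(\mu_k,\mu_{k+1})\le\gamma_k$ almost surely for all $k<t$. The set of such laws is denoted by $\mathcal P(\gamma)$.

Define the minimax errors
$$\mathcal D_t:=\inf_{\hat R}\sup_{\mathcal P(\gamma)}E|\hat R-R_t^*|,\qquad \mathcal E_t:=\inf_{\hat\alpha}\sup_{\mathcal P(\gamma)}E[R_t(\hat\alpha)-R_t^*].\tag{2.1}$$
The rules $\hat R\in\mathbb R$ and $\hat\alpha\in\mathcal A$ may use $\xi_1,\dots,\xi_t$, the numbers $\gamma_k$, and randomization. Trivially $\mathcal D_t\le1/2$ and $\mathcal E_t\le1$. Set
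$$H:=\min\Big\{1,\ \min_{1\le w\le t}\Big(\frac{d^2}{2w}+2G_w\Big)\Big\}.\tag{2.2}$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the following holds whenever $dH\ge C_\varepsilon\log(2sd)$.*

(a) *For every loss satisfying Assumption 1,*
$$\mathcal D_t\le(1+\varepsilon)H/2,\qquad \mathcal E_t\le(1+\varepsilon)H.$$

(b) *For the disjunctive loss,*
$$\mathcal D_t\ge(1-\varepsilon)H/2,\qquad \mathcal E_t\ge(1-\varepsilon)H.$$

Evaluating (2.2) for a constant speed gives two sharp thresholds.

**Corollary 1.** *Consider the disjunctive loss with $\gamma_k\equiv\gamma>0$. Let $d\to\infty$, with $t$ and $\gamma$ depending on $d$.*

(a) *If $t\le d^2/2$ or $\gamma\ge1/(4d^2)$, then $\mathcal D_t\to1/2$.*

(b) *If $t/d^2\to\tau\in(1/2,\infty)$ and $d^2\gamma\to0$, then $\mathcal D_t\to1/(4\tau)$.*

(c) *If $t/d^2\to\infty$ and $d^2\gamma\to\lambda\in(0,1/4)$, then $\mathcal D_t\to\sqrt\lambda$.*

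*In each case the limit of $\mathcal E_t$ is twice that of $\mathcal D_t$.*

In case (a) no rule is asymptotically better than ignoring the data. By contrast, this loss has VC dimension $O(d\log d)$. So for independent data the errors vanish once $t\gg d\log d$ and $\gamma\ll1/(d\log d)$.

**Remark 1.** (a) The upper bound is attained by a modified empirical mean method. The hyperplanes of the older observations in a window, together with the facets of $\mathcal A$, determine finitely many vertices. We minimize over these vertices the empirical mean of a short later block. Data-determined candidates and sample splitting are classical devices for i.i.d. samples [7].

(b) Suppose only that $\mathbf 1\{f(\alpha,x)>u\}$ satisfies Assumption 1, with $(x,u)$ as the observation. Attaching an independent uniform $u\in[0,1]$ to each $\xi_k$ leaves the risks (1.1) unchanged. Thus Theorem 1(a) also applies to continuous piecewise linear losses with values in $[0,1]$.

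(c) The infima and suprema over $\alpha$ used here are universally measurable. All probability spaces are taken to be complete.

The next example, a variant of a standard one (cf. [6, 15]), shows why (1.2) has to be modified.

**Example 1.** Take the linear loss with $d=1$. At time $k$ draw $c_k$ uniformly from the interval of decisions satisfying all previous constraints. Then choose between the constraints $\alpha\le c_k$ and $\alpha\ge c_k$ by a fair coin. We have $R_k\equiv1/2$ for every $k$, while $L_t^*=0$.

## 3. Rate of convergence estimates

The quadratic term is already present for a single inequality. In that case we obtain the rate, without logarithmic factors, for all values of the parameters. Put
$$K:=\min\Big\{1,\ \min_{1\le w\le t}\Big(\frac{d^2}{w}+\sqrt{\frac dw}+G_w\Big)\Big\}.\tag{3.1}$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that for the linear loss, all $d,t\ge1$ and all positive $\gamma_k$,*
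$$cK\le\mathcal E_t\le CK,\qquad cH\le\mathcal D_t\le CK.$$

Using a minimizer of (2.2) in (3.1) gives $K\le2H+\sqrt{2H/d}$. Hence both errors are of order $H$ when $H\ge1/d$. Along any sequence of problems, each of them tends to zero if and only if $H\to0$.

**Corollary 2.** *For the linear loss with $\gamma_k\equiv\gamma>0$, up to absolute constants,*
$$\mathcal E_t\asymp\min\Big\{1,\ \sqrt{\frac dt}+(d\gamma)^{1/3}+\frac{d^2}{t}+d\sqrt\gamma\Big\}.\tag{3.2}$$

The first two summands in (3.2) form the known rate for independent data. The last two are the cost of dependence.

The constant in (2.2) comes from a finite-sample result. Let $\Lambda_{j,n}$ be the sum of the $j$ smallest among $n$ independent uniform variables on $[0,1]$. We set $\Lambda_{0,n}=0$, and $\Lambda_{j,n}=\infty$ for $j>n$. For $n\ge d$ the moments of uniform order statistics give
$$E\Lambda_{d,n}=\frac{d(d+1)}{2(n+1)},\qquad(\operatorname{Var}\Lambda_{d,n})^{1/2}\le\frac{d^{3/2}}n.\tag{3.3}$$

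Given a block of observations, call a hyperplane *available* if it is one of the hyperplanes $\alpha_i=\pm1$, or the zero set of a non-constant affine function attached to an observation of the block by Assumption 1. Let $M_j$ be the set of points of $\mathcal A$ lying on $j$ available hyperplanes with linearly independent normals. Thus $M_0=\mathcal A$. The points of the finite set $M_d$ are the *vertices* of the block.

**Proposition 1.** *Let $\varepsilon\in(0,1)$.*

(a) *Under Assumption 1, for every law in $\mathcal P(\gamma)$ the set $V$ of vertices of $\xi_1,\dots,\xi_t$ satisfies*
$$P\Big(\min_VR_t-R_t^*>\varepsilon+2G_t\Big)\le P(\Lambda_{d,t}>\varepsilon).$$

(b) *For the disjunctive loss, any positive $\gamma_k$, any $N<\infty$, and any rule producing a list $V'$ of $N$ decisions,*
$$\sup_{\mathcal P(\gamma)}P\Big(\min_{V'}R_t-R_t^*>\varepsilon\Big)\ge P(\Lambda_{d,t}>\varepsilon).$$

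**Remark 2.** (a) Proposition 1 resembles the theorem of Campi and Garatti [5] on convex programs with i.i.d. constraints. There the worst-case violation probability is distributed as the $d$th smallest of $t$ uniform variables. Here the sum of the $d$ smallest appears.

(b) Our lower bounds use real coefficients of extremely high precision. We claim nothing for $\gamma_k=0$, or for drift measured in total variation. The exact constant for the linear loss remains open.

## 4. Proofs

### 4.1. Two lemmas

All upper bounds rest on the first lemma, and the quadratic lower bounds on the second.

**Lemma 1.** *Let Assumption 1 hold and let the law belong to $\mathcal P(\gamma)$. Let $V$ be the set of vertices of $\xi_\sigma,\dots,\xi_{\sigma+n-1}$, let $\sigma+n-1\le\tau\le t$, and put*
$$Y:=\min_VR_\tau-R_\sigma^*-\sum_{k=\sigma}^{\tau-1}\gamma_k.$$
*Then $P(Y>\varepsilon)\le P(\Lambda_{d,n}>\varepsilon)$ for all $\varepsilon\ge0$.*

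For the second lemma fix numbers $h_k$ with
$$0\le h_1\le\dots\le h_t\le1,\qquad h_t>0,\qquad h_{k+1}-h_k<2\gamma_k.\tag{4.1}$$
Let $U_1,\dots,U_t$ be independent and uniform on $[0,1]$. Call indices $k_1<\dots<k_d$ a *chain* if
$$\begin{aligned}&U_{k_1}+\dots+U_{k_d}\le h_{k_1}&&\text{(for the disjunctive loss)},\\&h_{k_1}\ge U_{k_1}>\dots>U_{k_d}&&\text{(for the linear loss)}.\end{aligned}$$
Let $p$ be the probability that there is no chain. Put $\kappa=1$ for the disjunctive loss and $\kappa=1/2$ for the linear loss.

**Lemma 2.** *For either loss, $\mathcal D_t\ge p\kappa h_t/2$ and $\mathcal E_t\ge p\kappa h_t$. Moreover, for every $N$, every rule producing a list $V'$ of $N$ decisions, and every $\varepsilon<\kappa h_t$,*
$$\sup_{\mathcal P(\gamma)}P\Big(\min_{V'}R_t-R_t^*>\varepsilon\Big)\ge p.\tag{4.2}$$

### 4.2. The proof of Lemma 1

By conditioning on earlier observations we may take $\sigma=1$. Increasing $\tau$ cannot increase $Y$, so we may also take $\tau=n$. Let $M_j(k)$ be the set $M_j$ for the block $\xi_1,\dots,\xi_k$. It is compact and non-empty. We first show that for $1\le j\le d$ and $u\in[0,1]$,
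$$P\Big(\min_{M_j(k)}R_k\le\min_{M_{j-1}(k-1)}R_k+u\ \Big|\ \xi_1,\dots,\xi_{k-1}\Big)\ge u.\tag{4.3}$$

Fix the past. By Fatou's lemma $R_k$ is lower semicontinuous, so it attains its minimum over $M_{j-1}(k-1)$ at some point $\alpha_0$. Take $j-1$ available hyperplanes through $\alpha_0$ with independent normals, and a ray from $\alpha_0$ contained in all of them. Let $[\alpha_0,\alpha_1]$ be the longest initial segment of the ray which lies in $\mathcal A$ and on which $R_k\le R_k(\alpha_0)+u$. It is closed by lower semicontinuity, and may be a single point.

Say that a hyperplane *crosses* a segment of the ray if it meets the segment but does not contain the ray. If an available hyperplane crosses $[\alpha_0,\alpha_1]$, then the intersection point belongs to $M_j(k)$, and the event in (4.3) occurs.

If the ray leaves $\mathcal A$ at $\alpha_1$, then a facet hyperplane crosses the segment. Otherwise there are points $\alpha'\in\mathcal A$ on the ray, beyond $\alpha_1$ and arbitrarily close to it, with $R_k(\alpha')>R_k(\alpha_0)+u$. Since $0\le f\le1$, we have $f(\alpha',\xi_k)\ne f(\alpha_0,\xi_k)$ with probability greater than $u$. On that event one of the finitely many hyperplanes of $\xi_k$ crosses $[\alpha_0,\alpha']$. Letting $\alpha'\to\alpha_1$ proves (4.3).

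Now put
$$v_j(k):=\min_{M_j(k)}R_k-R_1^*-\sum_{i<k}\gamma_i,\qquad 0\le j\le d,\quad k\ge1,$$
and $v(0):=(0,\infty,\dots,\infty)$. By Definition 1 and (4.3),
$$v_j(k)\le v_j(k-1),\qquad P\big(v_j(k)\le v_{j-1}(k-1)+u\mid\xi_1,\dots,\xi_{k-1}\big)\ge u.\tag{4.4}$$
For a vector $v=(v_0,\dots,v_d)$ define
$$F_r(v):=P\Big(\min_{0\le j\le d}(v_j+\Lambda_{d-j,r})>\varepsilon\Big),$$
where all the sums $\Lambda_{i,r}$ are formed from the same $r$ uniform variables. We claim that $F_{n-k}(v(k))$, $0\le k\le n$, is a supermartingale.

Let $r=n-k$. Fix the past before time $k$ and the values of the $\Lambda_{i,r}$. Write $v=v(k-1)$ and
$$X=\min_j(v_j(k)+\Lambda_{d-j,r}),\quad z=\min_j(v_j+\Lambda_{d-j,r}),\quad z'=\min_{j\ge1}(v_{j-1}+\Lambda_{d-j,r}).$$
By (4.4), $X\le z$. Applying (4.4) to an index attaining $z'$ gives $P(X\le z'+u)\ge u$. So for a new uniform variable $U$,
$$P(X>\varepsilon)\le P(\min\{z,z'+U\}>\varepsilon).$$
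Adding $U$ to the $r$ uniform variables gives $\Lambda_{i,r+1}=\min\{\Lambda_{i,r},\Lambda_{i-1,r}+U\}$. Hence $\min\{z,z'+U\}=\min_j(v_j+\Lambda_{d-j,r+1})$. Averaging over the $\Lambda_{i,r}$ proves the claim. Finally,
$$P(Y>\varepsilon)=EF_0(v(n))\le F_n(v(0))=P(\Lambda_{d,n}>\varepsilon).\qquad∎$$

### 4.3. The proof of Lemma 2

The observations will be made from thin random slabs around a hidden point $\theta$. On average they produce a narrow well in the risk function at $\theta$. The slabs are arranged in piles of nearly parallel ones, and $\theta$ stays hidden while there are fewer than $d$ piles.

*Step 1: slabs and piles.* Fix $\delta>0$. We use a large integer $B$ and then a small $\eta\in(0,1/2)$, both depending on $d,t,\delta$. Put $r_0=\eta^2$ and $r_l=r_{l-1}^3$. Let $\theta\sim\mathrm{Norm}(0,\eta^2I_d)$.

A *slab of level* $l\ge1$ *built on* a vector $a'$ is the random set
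$$T=\{\alpha:|\langle a,\alpha\rangle-c|\le r_l\},\qquad a=a'+r_{l-1}\zeta,\qquad c=\langle a,\theta\rangle+\eta r_lg.\tag{4.5}$$
Here $\zeta$ is uniform in the unit ball and $g$ is standard normal. They are drawn independently for each slab.

A *pile* is a finite sequence of slabs of strictly increasing levels, each built on the normal $a$ of its predecessor. The first is built on $(1,0,\dots,0)$. Since $\sum_{i\ge l}r_i\le2r_l$, all normals have length in $[1/2,3/2]$. Also, the normal $a$ of a slab of level $l$ and the normal $a^{\rm top}$ of the last slab of its pile satisfy
$$|a-a^{\rm top}|\le2r_l.\tag{4.6}$$

Let $\ell(\alpha)\in\{0,1,\dots,\infty\}$ be the number of $l\ge1$ with $|\alpha-\theta|\le r_l/4$. Fix $\theta$, $a'$ and $\alpha$, and note that
$$\langle a,\alpha\rangle-c=\langle a,\alpha-\theta\rangle-\eta r_lg.$$
If $l\le\ell(\alpha)$, then $\alpha\notin T$ forces $\eta|g|>1/2$. If $l\ge\ell(\alpha)+2$, then $|\alpha-\theta|>r_{l-1}/4$. In that case $r_{l-1}\langle\zeta,\alpha-\theta\rangle$ has a density bounded by a constant, depending on $d$, times $r_{l-1}^{-2}$. As $r_l/r_{l-1}^2\le\eta$, we obtain
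$$P(\alpha\notin T)\le C_d\eta\ \ \text{if }l\le\ell(\alpha),\qquad P(\alpha\in T)\le C_d\eta\ \ \text{if }l\ge\ell(\alpha)+2.\tag{4.7}$$
Moreover, almost surely $\alpha$ is not on the boundary of $T$.

*Step 2: the observations.* Put $n_k=\lfloor Bh_k\rfloor$ and $u_k=\lceil BU_k\rceil$. At time $k$ we draw slabs $T_1,\dots,T_{n_k}$. The slab $T_i$ has level $(i-1)t+k$, and we call $i$ its *grade*.

Before time $k$ there are $q<d$ piles, with $q=0$ initially. Their top slabs have grades $n_k\ge y_1>\dots>y_q\ge1$. Put $y_0=n_k+1$ and $y_{q+1}=0$, and regard pile $q+1$ as empty.

First, for each $j\le q$, the slab $T_{y_j}$ is built on the top of pile $j$ and added to that pile. Next, for each $j\le q+1$ and $y_j<i<y_{j-1}$, the slab $T_i$ is built on the current top of pile $j$, but is not yet added. Only then is $U_k$ drawn.

For the *disjunctive loss*, put $b_k=(1+h_k)/2$ and
$$y_j'=\max\{y_j,\ y_{j-1}-u_k\},\qquad 1\le j\le q+1.$$
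Add $T_{y_j'}$ to pile $j$ whenever $y_j'>y_j$. If $U_k\le b_k$, then $\xi_k$ describes the constraint
$$\alpha\in\bigcup_{j:\ u_k<y_{j-1}}\big(T_{y_j'}\setminus\operatorname{int}T_{y_{j-1}}\big),\qquad\text{where }T_{y_0}:=\emptyset.\tag{4.8}$$
There are at most $d$ sets in this union. Each is described by at most two systems of three inequalities, as required. If $U_k>b_k$, then $\xi_k$ describes a constraint that always holds. In this last case $u_k>n_k$, so the union (4.8) would have been empty.

For the *linear loss*, put $b_k=1/2$. If $u_k\le n_k$, add $T_{u_k}$ to its pile unless it is already there. Then let $\xi_k$ be one of the two inequalities defining $T_{u_k}$, chosen by a fair coin. If $u_k>n_k$, let $\xi_k$ be $0\le0$ or $0\le-1$, again by a fair coin. This rule for forming piles is patience sorting [1].

In both cases the slabs that were not added are forgotten. Levels still increase along each pile, and the top grades still decrease strictly from pile to pile. If there are now $d$ piles, we remove them all and continue with $q=0$. Let $A_k$ be the event that no such removal has occurred up to and including time $k$.

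By induction on time, the top grade of pile $j$ has the following form for some $k_1<\dots<k_j$. For the disjunctive loss it equals $n_{k_1}+1-u_{k_1}-\dots-u_{k_j}$. For the linear loss it equals $u_{k_j}$, where $n_{k_1}\ge u_{k_1}>\dots>u_{k_j}$. Grades are at least $1$, so the opening of pile $d$ produces a chain. Therefore
$$P(A_t)\ge p.\tag{4.9}$$

*Step 3: the conditional risks.* The *record* up to time $k$ consists of $U_1,\dots,U_k$, the coins, and the pairs $(a,c)$ of all slabs added so far. It determines $\xi_1,\dots,\xi_k$ and $A_k$. Let $P_\theta$ be the law of the record given $\theta$, and put
$$\psi(\alpha)=\frac{\ell(\alpha)}{tB},\qquad\varphi_k(\alpha)=b_k-\kappa\min\{h_k,\psi(\alpha)\}.$$

Fix $\theta$, $\alpha$ and the record up to time $k-1$. At most one of the slabs $T_i$ has level $\ell(\alpha)+1$. So by (4.7), outside an event of probability at most $BC_d\eta$, there is $I\in\{0,\dots,n_k\}$ such that
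$$\alpha\in T_i\iff i\le I,\qquad\big|I/B-\min\{h_k,\psi(\alpha)\}\big|\le3/B.$$
The slabs are independent of $U_k$, so we may fix them as well.

For the disjunctive loss, take the unique $j$ with $y_j\le I<y_{j-1}$. Then (4.8) holds exactly when $y_{j-1}-I\le u_k\le y_{j-1}-1$, which has probability $I/B$. The mean loss is thus $b_k-I/B$. For the linear loss the mean loss is $0$ if $u_k\le I$ and $1/2$ otherwise, which averages to $b_k-I/(2B)$.

Choose $B$ and $\eta$ with $3/B+BC_d\eta\le\delta$. Then the conditional risk given the record is within $\delta$ of $\varphi_k(\alpha)$, for every $\alpha$ and every record. The distribution $\mu_k$ is a mixture of the conditional laws of $\xi_k$ given the record. Hence, $P_\theta$-almost surely,
$$\sup_{\alpha\in\mathcal A}|R_k(\alpha)-\varphi_k(\alpha)|\le\delta.\tag{4.10}$$
For both losses $|\varphi_{k+1}-\varphi_k|\le(h_{k+1}-h_k)/2<\gamma_k$. So for small $\delta$ the observations have a law in $\mathcal P(\gamma)$ under every $P_\theta$.

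*Step 4: the point $\theta$ stays hidden.* The variables $U_k$, the coins and the normals are jointly independent of $\theta$ and of the noises $g$. The choice of the added slabs depends only on the $U_k$. So by (4.5) the law of $\theta$ given the record up to time $k$ is Gaussian, with inverse covariance matrix
$$Q=\eta^{-2}\Big(I_d+\sum r_l^{-2}aa^{\mathsf T}\Big).$$
The sum runs over the added slabs, of which there are at most $2dt$.

On $A_k$ all these slabs lie in at most $d-1$ piles. Choose a unit vector $v$ orthogonal to the top normals. By (4.6), $v^{\mathsf T}Qv\le\eta^{-2}(1+8dt)$. The conditional variance of $\langle v,\theta\rangle$ is therefore
$$v^{\mathsf T}Q^{-1}v\ge(v^{\mathsf T}Qv)^{-1}\ge\eta^2/(1+8dt).$$
Since $\psi(\alpha)>0$ implies $|\alpha-\theta|\le\eta^2$, on $A_k$ we get, for every $\alpha$,
$$P(\psi(\alpha)>0\mid\text{record up to time }k)\le\eta\sqrt{1+8dt}\le\delta,\tag{4.11}$$
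provided $\eta$ is small. We also require $P(\theta\notin\mathcal A)\le\delta$.

*Step 5: conclusion.* Consider a list of $N$ decisions computed from the record. By (4.9) and (4.11), with probability at least $p-(N+1)\delta$ we have $\theta\in\mathcal A$ and $\psi=0$ on the whole list. Since $\varphi_t(\theta)=b_t-\kappa h_t$, (4.10) then shows that each listed decision has excess risk at least $\kappa h_t-2\delta$. The same probability bound holds under some $P_\theta$. Letting $\delta\to0$ gives (4.2). The case $N=1$ gives the bound on $\mathcal E_t$.

For $\mathcal D_t$ we use Le Cam's mixture argument. Let $\bar P$ be the average of $P_\theta$ over $\theta$. Define a further law $P^\circ$ as follows. If $A_{k-1}$ holds, the next part of the record is drawn from its conditional law under $\bar P$. Otherwise $\xi_k$ is a constraint that never holds with probability $b_k$, and one that always holds with probability $1-b_k$.

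By Step 3 and (4.11), the conditional risk under $P^\circ$ given the record is everywhere within $2\delta$ of $b_k$. As before, the same is true of $R_k$. Since $|b_{k+1}-b_k|<\gamma_k$, the observations again have a law in $\mathcal P(\gamma)$ for small $\delta$.

The laws $P^\circ$ and $\bar P$ of the record coincide on $A_t$. Under $P^\circ$ we have $R_t^*\ge b_t-2\delta$. Under $P_\theta$ with $\theta\in\mathcal A$ we have $R_t^*\le b_t-\kappa h_t+\delta$. Hence, for any $\hat R$, the mean error under $P^\circ$ plus the average mean error under $P_\theta$ is at least
$$E\,\mathbf 1_{A_t}\mathbf 1_{\{\theta\in\mathcal A\}}\big[(b_t-2\delta-\hat R)_++(\hat R-b_t+\kappa h_t-\delta)_+\big]\ge(p-\delta)(\kappa h_t-3\delta).$$
Letting $\delta\to0$ gives $2\mathcal D_t\ge p\kappa h_t$. ∎

### 4.4. The proof of Theorem 1

If $C_\varepsilon$ is large, the hypothesis implies that $d$ is large and $H\ge1/d$.

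(a) The case $H=1$ is trivial. Otherwise let $w$ attain the minimum in (2.2), so that $w\ge d^2/(2H)$. Fix an integer $q\ge2$. We may assume $w\ge2q^2$ and $w\ge2d$.

Divide the last $q\lfloor w/q^2\rfloor$ times into $q$ equal blocks. In one of them, say $J$, the sum of the $\gamma_k$ with $k,k+1\in J$ is at most $G_w/q$. Let $\tau$ be the first time of $J$, and put
$$\sigma=t-w+1,\qquad n=\tau-\sigma\ge(1-1/q)w,\qquad G'=\sum_{k=\sigma}^{\tau-1}\gamma_k.$$
Let $V$ be the set of vertices of $\xi_\sigma,\dots,\xi_{\tau-1}$, and let $Y$ be as in Lemma 1. Note that $|V|\le(3sw)^d$.

Let $L(\alpha)$ be the mean of $f(\alpha,\xi_k)$ over $k\in J$. Let $\hat\alpha$ minimize $L$ on $V$, and put $W=\max_V|L-R_\tau|$. The set $V$ is known before $J$ begins. So the Azuma–Hoeffding inequality gives
$$EW\le\sqrt{\frac{\log(2(3sw)^d)}{2|J|}}+\frac{G_w}q\le q\sqrt{\frac{d\log(6sw)}{w}}+\frac Hq.$$
The last root decreases in $w$. Replacing $w$ by $d^2/(2H)$, which is at most $d^3/2$, we find
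$$EW\le q\sqrt{\frac{6H\log(2sd)}d}+\frac Hq\le\Big(q\sqrt{6/C_\varepsilon}+\frac1q\Big)H.\tag{4.12}$$

We have $\sup|R_t-R_\tau|\le G_w-G'$ and $R_\sigma^*\le R_t^*+G_w$. Therefore
$$R_t(\hat\alpha)-R_t^*\le2G_w+Y+2W,$$
$$-G_w-W\le L(\hat\alpha)-G'-R_t^*\le G_w+Y+W.$$
Put $\bar\Lambda=E\Lambda_{d,n}$ and $\hat R=L(\hat\alpha)-G'-\bar\Lambda/2$. Then
$$|\hat R-R_t^*|\le G_w+\bar\Lambda/2+(Y-\bar\Lambda)_++W.$$
By Lemma 1 and (3.3),
$$EY\le\bar\Lambda\le\frac{1+1/d}{1-1/q}\cdot\frac{d^2}{2w},\qquad E(Y-\bar\Lambda)_+\le\frac{d^{3/2}}n\le\frac{4H}{\sqrt d}.$$
Together with (4.12) this proves (a), on choosing first $q$ and then $C_\varepsilon$ large.

(b) Fix $\nu\in(0,1)$. Writing $w=t-k+1$, put
$$h_k=(1-\nu)\big((1-\nu)H-2G_w\big)_+.$$
Then (4.1) holds and $h_t=(1-\nu)^2H$. By (2.2), $H-2G_w\le d^2/(2w)$. Hence $h_k\le(1-\nu)d^2/(2w)$, and $h_k>0$ is possible only for $w<d^2/(2\nu H)\le d^3/\nu$.

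A chain can start at $k$ only if $w\ge d$. In that case put $u=d/w$ and $X=\sum_{i=k}^t(1-U_i/u)_+$. This is a sum of independent $[0,1]$-valued variables, and $EX=d/2$. Any $d$ of the variables $U_k,\dots,U_t$ have sum at least $u(d-X)$. So a chain starting at $k$ forces $X\ge(1+\nu)d/2$. By Chernoff's bound,
$$1-p\le(d^3/\nu)\,e^{-\nu^2d/6}.$$
Lemma 2 now gives (b), on choosing $\nu$ small and then $C_\varepsilon$ large. ∎

### 4.5. The proof of Theorem 2

*Lower bounds.* With $w=t-k+1$, put $h_k=\frac18(H/2-2G_w)_+$. Then (4.1) holds and $h_t=H/16$. By (2.2), $h_k>0$ only if $w<d^2/H$, so $\sum_kh_k\le d^2/16$.

Given indices form a chain with probability $h_{k_1}^d/d!\le h_{k_1}\cdots h_{k_d}/d!$. Thus
$$1-p\le\frac{(d^2/16)^d}{(d!)^2}\le\Big(\frac{e^2}{16}\Big)^d<\frac12.$$
Lemma 2 yields $\mathcal D_t\ge H/128$ and $\mathcal E_t\ge H/64$.

The remaining term comes from the usual hypercube argument for independent data (cf. [2, 13]). Put
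$$H'=\min\Big\{1,\min_w\big(\sqrt{d/w}+G_w\big)\Big\},\qquad\beta_k=\tfrac14(H'/2-G_{t-k+1})_+.$$
Fewer than $4d/H'^2$ of the $\beta_k$ are positive, so $\sum_k\beta_k^2\le d/16$.

Fix $\omega\in\{-1,1\}^d$. Independently at each time $k$, choose a coordinate $i$ uniformly. Observe the constraint $\alpha_i\le0$ with probability $(1+\omega_i\beta_k)/2$, and $\alpha_i\ge1$ otherwise. This law belongs to $\mathcal P(\gamma)$.

Regard $\alpha_i\le0$ as the guess $\omega_i=1$, and $\alpha_i>0$ as the guess $\omega_i=-1$. Each wrong guess adds at least $\beta_t/d$ to the excess risk. Two laws differing in one sign have Kullback–Leibler divergence at most $3\sum_k\beta_k^2/d\le3/16$. By Pinsker's inequality, for uniform $\omega$ each guess is wrong with probability at least $1/4$. Hence $\mathcal E_t\ge\beta_t/4=H'/32$.

Using in (3.1) the larger of the two minimizers defining $H$ and $H'$ gives $K\le2H+H'$. Therefore $\mathcal E_t\ge cK$.

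*Upper bounds.* Fix $w\le t$. We show that both errors are at most $C(d^2/w+\sqrt{d/w}+G_w)$. We may assume $w\ge16d$.

Let $V$ be the set of vertices of the first $\lceil w/2\rceil$ among the last $w$ observations. Then $|V|\le\binom wd\le(ew/d)^d$. By Lemma 1 and (3.3),
$$E\Big[\min_VR_t-R_t^*\Big]\le2G_w+2d^2/w.$$
It suffices to construct an estimate $L$ on $V$ with
$$E\max_V|L-R_t|\le C\sqrt{d/w}+3G_w,\tag{4.13}$$
since we can then use the minimum of $L$ and a minimizer. We apply chaining, with new observations for each link.

Define $J\ge1$ by $16^J\le w/d<16^{J+1}$. In the rest of the window take consecutive blocks $I_J,\dots,I_0$, in this order, with
$$|I_j|=\lfloor2^{-j-2}w\rfloor\ge2^{-j-3}w.$$
Let $L_j$ and $\bar R_j$ be the means of $f(\cdot,\xi_k)$ and of $R_k$ over $k\in I_j$.

Put $V_J=V$. For $j=J,\dots,1$, measure the distance between two decisions by the fraction of $k\in I_j$ at which their losses differ. Let $V_{j-1}$ be a maximal subset of $V_j$ wit pairwise distances greater than $16^{1-j}$. Let $\pi_j:V_j\to V_{j-1}$ move each point by at most $16^{1-j}$. Then $V_0$ is a single point, and each $V_j$ is known before $I_j$ begins.

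Haussler's theorem [10] states that, in a class of VC dimension at most $d$, a set that is $\epsilon$-separated in such a distance has at most $e(d+1)(2e/\epsilon)^d$ elements. The linear loss has VC dimension $d$. Together with the bound on $|V|$, this gives $\log|V_j|\le Cdj$ for $1\le j\le J$.

For $\alpha=\alpha^J\in V$ put $\alpha^{j-1}=\pi_j\alpha^j$ and
$$L(\alpha)=L_0(\alpha^0)+\sum_{j=1}^J\big[L_j(\alpha^j)-L_j(\alpha^{j-1})\big].\tag{4.14}$$
If each $L_j$ is replaced by $\bar R_j$, this becomes $\bar R_J(\alpha)+\sum_j(\bar R_{j-1}-\bar R_j)(\alpha^{j-1})$, which is within $3G_w$ of $R_t(\alpha)$. It remains to bound the error of this replacement. For the first term its mean is at most $|I_0|^{-1/2}$.

For $\alpha,\alpha'\in V_j$ and $k\in I_j$, let $D_k=f(\alpha,\xi_k)-f(\alpha',\xi_k)$, and let $\bar D_k$ be its conditional mean given the past. We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$. So for $0<\lambda\le1/2$,
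$$E\exp\sum_{k\in I_j}\big[\lambda(D_k-\bar D_k)-\lambda^2D_k^2\big]\le1,$$
conditionally on the observations before $I_j$. By Jensen's inequality, the maximum of the exponent over ordered pairs has mean at most $2\log|V_j|$.

For the pairs $\{\alpha,\pi_j\alpha\}$ we have $\sum_kD_k^2\le16^{1-j}|I_j|$. Take $\lambda=\frac124^j\sqrt{d/w}\le\frac12$. The largest replacement error in the $j$th bracket of (4.14) then has mean at most
$$\lambda16^{1-j}+\frac{2Cdj}{\lambda|I_j|}\le C'j2^{-j}\sqrt{d/w}.$$
Summing over $j$ proves (4.13). ∎

### 4.6. The proof of Proposition 1

Part (a) follows from Lemma 1 with $\sigma=1$ and $n=\tau=t$, since $R_1^*\le R_t^*+G_t$. For (b), apply (4.2) with $h_k\equiv h\in(\varepsilon,1]$. Then $p=P(\Lambda_{d,t}>h)$, and we let $h\downarrow\varepsilon$. ∎
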